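# Fixed-time consensus of multiple linear systems under directed topologies with a known size bound: Network-independent control effort

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large the control inputs must be for identical controllable linear agents to reach consensus by a pre-assigned time. The agents share a clock and coordinate axes, take exact samples of relative states, and exchange no messages. The topology is an unknown directed graph with a spanning tree. A memoryless nonlinear algorithm is constructed that reaches exact consensus after finitely many steps, on every such graph and from every initial state. Given bounds $M$ on the number $N$ of agents and $D$ on their initial disagreement, it takes $O(M)$ steps and its inputs are at most $\kappa D$, where $\kappa$ depends only on the agent model and the settling time. Both orders are optimal. By contrast, every linear memoryless algorithm whose gains depend only on time, in-degree and $N$ needs inputs of order at least $ND$ on some graph. If the agents know $M$ and may store their samples, the optimal input bound is approached within any factor larger than one. Both constructions extend to periodically switching topologies of known period that jointly have a spanning tree, with $\kappa$ then depending also on the period.

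## 1. Introduction

Many cooperative tasks, such as rendezvous and formation acquisition, require a group of agents to agree on their states before a deadline. Each agent typically senses only a few others, the sensing need not be mutual, and the actuators are limited. A deadline is therefore useful only if it can be met with inputs of reasonable size.

Existing consensus algorithms differ in what they guarantee about time. Asymptotic consensus under directed spanning-tree conditions is classical [1], and it has been studied with bounded inputs in [2,3]. For higher-order agents, the behavior of standard linear algorithms can deteriorate as the network grows [4]. Serial consensus and its extensions [5] were developed in response, but their convergence is still asymptotic.

A pre-assigned settling time can be obtained with time-varying gains [6] or by motion planning. Liu, Zhao, Ren and Chen [7] used motion planning to solve the fixed-time consensus problem for double integrators on every directed graph with a spanning tree, and on periodically switching graphs. The fixed-graph result was extended to controllable linear agents in [8]. These algorithms use only the latest sample of the relative states. However, they generally need infinitely many updates before the deadline, and they provide no input bound that is uniform over the graphs.

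Exact agreement in finitely many steps is also known. It can be reached by combining maximum and minimum updates [9,10], or by extrapolating a linear iteration from stored data [11,12,13]. These results concern the number of steps rather than the force needed to execute them. Time-optimal consensus has been treated by distributed optimization with exchange of iterates [14], and prescribed-time stabilization of a single linear system by bounded inputs was recently studied in [15]. To our knowledge, no earlier algorithm based on sampled relative states meets a deadline on all directed graphs with a spanning tree under an input bound independent of the graph and its size.

This paper provides such an algorithm, and improves the main theorems of [7,8] in three respects. Throughout, the samples are exact and the agents share a clock and coordinate axes.

Firstly, a memoryless algorithm reaches consensus by the deadline for every network size and initial state, after finitely many steps. If $N\le M$ and the initial disagreement is at most $D$, where $M$ and $D$ are design parameters, its inputs are at most $\kappa D$. The constant $\kappa$ is independent of $N$, $M$ and the graph (Theorem 1). For double integrators with settling time $T$, the bound is $133D/T^2$, whereas the input of [7] can exceed $3\cdot 8^{N-3}D/T^2$.

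Secondly, this improvement cannot be obtained by retuning the linear algorithms of [7,8]. For any sampling instants, and any gains depending on time, in-degree and $N$, their worst-case input grows at least linearly in $N$ (Theorem 2).

Thirdly, agents that know $M$ and store their samples can reach the same consensus trajectory as in [7,8] with $2M-1$ samples. Their inputs exceed by an arbitrarily small factor what the most distant pair would need as an isolated leader and follower, and this constant is optimal (Theorem 3).

Section 2 fixes the notation. Sections 3 and 4 treat fixed and periodically switching topologies. Section 5 works out the double-integrator case, and Section 6 concludes.

## 2. Preliminaries

The symbol $\|\cdot\|$ denotes the maximum norm of a column vector and the induced norm of a matrix. The vectors $e_1,\dots,e_n$ form the standard basis, and $\mathbf 1$ is the all-ones vector. Vector inequalities are entrywise. For $y\in\mathbb R^N$, put $\operatorname{osc}y=\max_i y_i-\min_i y_i$.

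The topology is a directed graph $\mathcal G$ on $N$ nodes, without loops. An edge $(j,i)$ means that agent $i$ measures its state relative to agent $j$, and $\mathcal N_i$ is the set of such $j$. The Laplacian is given by $(\mathcal Ly)_i=\sum_{j\in\mathcal N_i}(y_i-y_j)$. The associated stochastic matrix is
$$W=I-\operatorname{diag}(|\mathcal N_i|+1)^{-1}\mathcal L .$$

A *walk of length $k$* is a sequence $w_0,\dots,w_k$ with $w_{a-1}\in\mathcal N_{w_a}\cup\{w_a\}$ for $a=1,\dots,k$. Thus a walk may wait at a node. Let $\mathcal A_i$ be the set of nodes from which a walk leads to $i$. The graph has a directed spanning tree exactly when its root set $\mathcal R=\bigcap_i\mathcal A_i$ is nonempty. For $y\in\mathbb R^N$, define
$$P_i(y)=\max_{j\in\mathcal N_i\cup\{i\}}(y_j-y_i),\qquad Q_i(y)=\max_{j\in\mathcal A_i}y_j,\qquad Q^-(y)=-Q(-y).$$
The number $P_i(y)$ involves only differences between agent $i$ and its neighbors.

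## 3. Fixed-time consensus with bounded inputs under a directed fixed topology

Consider the agents
$$\dot x_i=Ax_i+Bu_i,\qquad x_i\in\mathbb R^n,\quad i=1,\dots,N,\tag{1}$$
where $(A,B)$ is controllable and $n\ge2$. Write
$$\Delta_0=\max_{i,j}\|x_i(0)-x_j(0)\|,\qquad \|u\|_\infty=\max_i\operatorname*{ess\,sup}_{t\ge0}\|u_i(t)\|.$$

**Definition 1.** An algorithm solves the *fixed-time consensus problem* with pre-assigned settling time $T>0$ if, from every initial state, the trajectories are continuous and $x_i(t)=x_j(t)$ for all $i,j$ and all $t\ge T$.

The algorithm is *sampled* if the only measurements of agent $i$ are the vectors $x_j(t_k)-x_i(t_k)$, $j\in\mathcal N_i$, at prescribed common instants $0=t_0<t_1<\cdots$. The interval $[t_k,t_{k+1})$ is a *step*. A sampled algorithm is *memoryless* if the input during each step depends only on $t$ and on the sample taken at the start of that step.

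It is convenient to remove the free motion. Put
$$z_i(t)=e^{-At}x_i(t),\qquad b(t)=e^{-At}B,\qquad \beta(t)=\int_0^t\|b(s)\|\,ds .$$
Then $\dot z_i=b(t)u_i$, and each sample gives agent $i$ the differences $z_j-z_i$, $j\in\mathcal N_i$. Let $z^l\in\mathbb R^N$ collect the $l$th coordinates of $z_1,\dots,z_N$.

By controllability, the Gramian over any interval $J$ of positive length is invertible. The input
$$u_i(t)=g_J(t)d_i,\qquad g_J(t)=b(t)^{\top}\Big(\int_J b(s)b(s)^{\top}ds\Big)^{-1},\qquad t\in J,\tag{2}$$
changes $z_i$ by exactly the *displacement* $d_i$. Let $\gamma(\ell)$ be the maximum of $\|g_J(t)\|$ over closed intervals $J\subset[0,T]$ of length $\ell$ and over $t\in J$. It is finite by continuity and compactness.

The design parameters are an integer $M\ge1$ and a number $D>0$. Set
$$H=\frac{T}{4(n-1)},\qquad h=\frac{T}{24nM},$$
and choose
$$0<\eta\le\min\Big\{\frac14,\frac{2\gamma(H)}{5\gamma(h)}\Big\},\qquad \Lambda=\frac{M^2}{\eta},\qquad \varepsilon=\frac{\eta}{3(\Lambda+M)} .\tag{3}$$
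Let $b_1(t)$ be the first row of $b(t)$, whose norm is the sum of the absolute values of its entries. Put $\beta_1=\int_0^{T/4}\|b_1(t)\|dt$, which is positive by controllability.

**Algorithm 1.** In every step, the states below are evaluated at the start of that step.

*Stage 1.* Divide $[0,T/4]$ into $4M$ steps, on each of which $\int\|b_1\|=\beta_1/(4M)$. Apply
$$u_i(t)=\sigma\,\frac{4M}{\beta_1}\min\Big\{\frac DM,\;P_i(\sigma z^1)\Big\}\operatorname{sgn}b_1(t)^{\top},\tag{4}$$
with $\sigma=1$ in the first $2M$ steps and $\sigma=-1$ in the others. The sign is taken entrywise.

All later steps use (2), so only their durations and displacements are specified.

*Stage 2.* For each $l=2,\dots,n$, run the following block of $3M$ steps, first with $\sigma=1$ and then with $\sigma=-1$. In step $k=0,\dots,M-1$ of the block, compute
$$r_i=P_i(s),\qquad s=\varepsilon^{-1}z^1+(\Lambda+k)\sigma z^l,\tag{5}$$
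and use
$$d_i=\begin{cases}\varepsilon r_ie_1,& k\le M-2\quad(\text{duration }h),\\ r_i\big(\sigma e_l-\varepsilon(\Lambda+M-2)e_1\big),& k=M-1\quad(\text{duration }H).\end{cases}\tag{6}$$
Complete the block with $M$ steps using $d_i=P_i(z^1)e_1$ and then $M$ steps using $d_i=-P_i(-z^1)e_1$, all of duration $h$.

*Stage 3.* Run rounds $j=0,1,2,\dots$. Round $j$ consists of $2^jM$ steps with $d_i=\sum_lP_i(z^l)e_l$, followed by $2^jM$ steps with $d_i=-\sum_lP_i(-z^l)e_l$. Each of these steps has duration $4^{-j}h$.

The total duration is
$$\frac T4+2(n-1)\big(H+(3M-1)h\big)+4Mh<\frac{3T}4+6nMh=T.$$
Afterwards the inputs are zero. The algorithm is memoryless, is the same for all agents, and does not label the neighbors.

**Remark 1.** Formula (2) is the minimum-energy motion planning used in [7,8]. Following a maximum phase by a minimum phase is the principle of the MinMax algorithms [9]; see also [10]. Combining these two ideas gives Stage 3. Used alone, that stage may make a displacement of size $D$ in a time of order $T/M$, so its inputs grow with $M$. The essential addition is Stage 2. Once the agents agree on the first coordinate, very small motions in that coordinate cause each agent's *current relative measurement* to reveal how far it must move in another coordinate. The large motion can then be made in one step whose duration does not depend on $M$.

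**Assumption 1.** The graph $\mathcal G$ is fixed and contains a directed spanning tree.

Three lemmas prepare the main theorem. The first is the observation underlying [9].

**Lemma 1.** *(a) One has $0\le P_i(y)\le\operatorname{osc}y$. The map $y\mapsto y+P(y)$ does not increase $\operatorname{osc}$, and $N-1$ or more iterations of it produce $Q(y)$.*

*(b) The maps $Q$ and $Q^-$ are order preserving, idempotent and nonexpansive, and they do not increase $\operatorname{osc}$. Under Assumption 1, $Q^-(Q(y))=(\max_{j\in\mathcal R}y_j)\mathbf 1$.*

**Proof.** After $k$ iterations, entry $i$ is the largest $y_j$ over the starting nodes $j$ of walks of length $k$ to $i$. This gives (a). The first assertions of (b) follow from the definitions. Finally, $\mathcal R\subset\mathcal A_i$ for all $i$, with equality when $i\in\mathcal R$. Hence $Q_i(y)\ge\max_{j\in\mathcal R}y_j$, with equality on $\mathcal R$. Minimizing over any set $\mathcal A_i$ gives the formula. ∎

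The next lemma shows that, under a rate limit, the travel time and the propagation delay add rather than multiply.

**Lemma 2.** *Let $N\le M$ and $\delta>0$. Suppose that $\operatorname{osc}y(0)\le M\delta$ and that, for all $k$,*
$$y(k)\le y(k+1)\le Q(y(k)),\qquad y_i(k+1)\ge\min\{y_i(k)+\delta,\;y_j(k)\}\quad(j\in\mathcal N_i).\tag{7}$$
*Then $y(2M)=Q(y(0))$.*

**Proof.** Since $Q$ is order preserving and idempotent, $y(k)\le Q(y(0))$ for all $k$.

Fix $i$, and put $Y=Q_i(y(0))$ and $c=\min_jy_j(0)$. Choose a path $w_0,\dots,w_q=i$ with $q\le N-1$ and $y_{w_0}(0)=Y$. We claim that
$$y_{w_a}(k)\ge\min\{Y,\;c+(k-a)\delta\},\qquad 0\le a\le q .$$
This holds when $k=0$ or $a=0$. If it holds at time $k$, then for $a\ge1$ the second inequality in (7), with $j=w_{a-1}$, gives it at time $k+1$. Finally, $c+(2M-q)\delta\ge c+M\delta\ge Y$, so $y_i(2M)\ge Y$. ∎

The third lemma is the key to Stage 2. Its proof uses the standard walk representation of a max-plus linear recursion [16].

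**Lemma 3.** *Let $N\le M$, $y\in\mathbb R^N$, $\omega=\operatorname{osc}y$ and $c\in\mathbb R$. Define*
$$s(0)=\Lambda y+c\mathbf 1,\qquad s(k+1)=s(k)+P(s(k))+y.\tag{8}$$
*Then $\operatorname{osc}s(k)\le(\Lambda+k)\omega$, and*
$$\|y+P(s(M-1))-Q(y)\|\le M^2\omega/\Lambda=\eta\omega .\tag{9}$$

**Proof.** The oscillation bound follows from Lemma 1(a). For (9), we may take $c=0$. By induction, $s_i(k)$ is the maximum of the weight
$$\Lambda y_{w_0}+y_{w_1}+\dots+y_{w_k}$$
over walks of length $k$ ending at $i$.

Fix $i$, and put $Y=Q_i(y)$ and $\zeta=M\omega/\Lambda$. Every node of a walk to $i$ has value at most $Y$. For $k\in\{M-1,M\}$, some walk of length $k$ to $i$ starts at a node of value $Y$, because $k\ge N-1$. Comparing an optimal walk with this one gives $\Lambda y_{w_0}\ge\Lambda Y-k\omega$. Thus optimal walks of these two lengths satisfy
$$y_{w_0}\ge Y-\zeta .$$

Take an optimal walk of length $M-1$ and insert one wait at its first node. This shows that
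$$s_i(M)\ge s_i(M-1)+Y-\zeta .$$

Next, take an optimal walk of length $M$. It has $M+1>N$ entries, so $w_a=w_{a+q}$ for some $a\ge0$ and $1\le q\le M-a$. Delete $w_{a+1},\dots,w_{a+q}$ and insert $q-1$ waits at $w_0$. The result is a walk of length $M-1$ to $i$, and therefore
$$s_i(M-1)\ge s_i(M)-qY+(q-1)(Y-\zeta)\ge s_i(M)-Y-M\zeta .$$

Hence $|s_i(M)-s_i(M-1)-Y|\le M\zeta$. By (8), this is (9). ∎

The main result can now be stated.

**Theorem 1.** *Let Assumption 1 hold, and let $T>0$, $M\ge1$ and $D>0$ be arbitrary.*

*(i) For every $N$, Algorithm 1 solves the fixed-time consensus problem for (1). From any initial state, the states coincide and the inputs vanish after at most $6nM$ steps if $N\le M$, and after at most $6nM+8N$ steps otherwise.*

*(ii) If $N\le M$ and $\Delta_0\le D$, then*
$$\|u\|_\infty\le\kappa D,\qquad \kappa=\max\Big\{\frac4{\beta_1},\;2\gamma(H)\Big(1+\frac{8\beta(T/4)}{\beta_1}\Big)\Big\}.\tag{10}$$
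*The constant $\kappa$ depends only on $A$, $B$ and $T$.*

*(iii) Both orders are optimal. Any inputs, even centrally computed ones, that achieve consensus at time $T$ satisfy $\|u\|_\infty\ge\Delta_0/(2\beta(T))$. On a directed path with $N$ nodes, every sampled algorithm needs at least $N-1$ steps for some initial state.*

**Proof.** *Part (i).* By Lemma 1, a round of Stage 3 with $2^jM\ge N$ replaces each $z^l$ by $Q^-(Q(z^l))$, which is a multiple of $\mathbf 1$. All later measurements and inputs are then zero, so the states remain equal.

Round $0$ ends after $4M+6(n-1)M+2M=6nM$ steps. If $N>M$, the least suitable $j$ satisfies $2^jM<2N$. Rounds $1,\dots,j$ then add $2M(2^{j+1}-2)<8N$ steps.

*Part (ii).* Firstly, consider Stage 1. Under (4), the vector $y=\sigma z^1$ is updated by
$$y_i\mapsto y_i+\min\{D/M,P_i(y)\},$$
which satisfies (7) with $\delta=D/M$. Apply Lemma 2 to each half of the stage, noting that $Q$ does not increase the oscillation. The stage replaces $z^1$ by $Q^-(Q(z^1))$, so the first coordinates agree at time $T/4$.

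The inputs in this stage are at most $4D/\beta_1$, and each $z_i$ moves by at most $4D\beta(T/4)/\beta_1$. Therefore, at time $T/4$,
$$\operatorname{osc}z^1=0,\qquad \operatorname{osc}z^l\le\Omega:=\Big(1+\frac{8\beta(T/4)}{\beta_1}\Big)D\quad(l\ge2).\tag{11}$$

Secondly, consider a block of Stage 2 that starts with $\operatorname{osc}z^1=0$. Let $y$ be the value of $\sigma z^l$ at its start, and put $\omega=\operatorname{osc}y$. In both cases of (6), the displacement increases the expression $s_i$ in (5), with $k$ held fixed, by exactly $r_i$. For $k\le M-2$ it leaves $z^l$ unchanged, and passing from $k$ to $k+1$ adds $y$ to $s$. The vectors $s(0),\dots,s(M-1)$ used in (5) therefore obey (8).

By Lemma 3 and (3), the displacements with $k\le M-2$ have norm at most $\varepsilon(\Lambda+M)\omega\le\eta\omega$. The step of duration $H$ changes $\sigma z^l$ to $y'=y+P(s(M-1))$. By (9),
$$\|y'-Q(y)\|\le\eta\omega,\qquad \operatorname{osc}y'\le(1+2\eta)\omega,\qquad \|d_i\|=r_i\le(1+\eta)\omega .\tag{12}$$
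After this step,
$$z^1=\varepsilon\big[s(M-1)+P(s(M-1))-(\Lambda+M-1)y'\big],$$
so that
$$\operatorname{osc}z^1\le\varepsilon(\Lambda+M)(2+2\eta)\omega\le\eta\omega .$$
By Lemma 1, the last $2M$ steps of the block restore $\operatorname{osc}z^1=0$, using displacements of norm at most $\eta\omega$. Hence every block starts with $\operatorname{osc}z^1=0$. A block makes no net change in coordinates other than $1$ and $l$.

Thirdly, combine the two blocks belonging to coordinate $l$. Denote by $y^{(0)},y^{(1)},y^{(2)}$ the values of $z^l$ before, between and after them. From (11) and (12),
$$\|y^{(1)}-Q(y^{(0)})\|\le\eta\Omega,\qquad \|y^{(2)}-Q^-(y^{(1)})\|\le\eta(1+2\eta)\Omega .$$
Since $Q^-$ is nonexpansive, $y^{(2)}$ lies within $\eta(2+2\eta)\Omega$ of $Q^-(Q(y^{(0)}))$, which is a multiple of $\mathbf 1$. As $\eta\le1/4$, Stage 2 ends with
$$\operatorname{osc}z^l\le5\eta\Omega,\qquad l=1,\dots,n .$$
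Round $0$ of Stage 3 then achieves consensus with displacements of norm at most $5\eta\Omega$.

Finally, collect the input bounds. Every block has $\omega\le(1+2\eta)\Omega$. Thus, after Stage 1, the inputs in steps of duration $H$ are at most
$$\gamma(H)(1+\eta)(1+2\eta)\Omega\le2\gamma(H)\Omega .$$
Those in steps of duration $h$ are at most $5\eta\gamma(h)\Omega\le2\gamma(H)\Omega$, by (3). All later inputs vanish. This proves (10).

*Part (iii).* Consensus at time $T$ gives $x_i(0)-x_j(0)=\int_0^Tb\,(u_j-u_i)\,dt$, which implies the input bound.

On the path $1\to2\to\dots\to N$, compare two initial states that differ only in $x_1(0)$. Agent $1$ measures nothing, so it applies the same input in both cases, and its two trajectories never meet. By induction on $k$, every agent $i\ge k+2$ has the same trajectory on $[0,t_k]$ in both cases. Consensus after $k$ steps in both cases therefore requires $k\ge N-1$. ∎

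**Remark 2.** If the actuators are limited by $\|u_i\|\le\bar u$, choose $D=\bar u/\kappa$. For $N\le M$, the admissible initial disagreement is then independent of the network, and it is within a constant factor of what a centralized controller could handle. A larger network requires faster sampling but no stronger actuators. If $N\le M$ is known, sampling can stop after round $0$. If $M$ or $D$ was underestimated, (10) may fail, but the algorithm with unconstrained inputs still meets the deadline.

**Remark 3.** The gains in (5) grow with $M$, and (10) is proved for exact measurements. Also, the consensus trajectory of Algorithm 1 is in general not the weighted average obtained in [7,8]. Theorem 3 below recovers that average.

We next show that linear memoryless algorithms cannot satisfy (10). Consider
$$u_i(t)=K_{|\mathcal N_i|}(t)\sum_{j\in\mathcal N_i}\big(x_j(\hat t)-x_i(\hat t)\big),\qquad 0\le t<T.\tag{13}$$
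Here $\hat t$ is either $t$ itself or the latest instant, not after $t$, of a sampling sequence that is finite or tends to $T$. The gains $K_d$ are measurable and bounded on compact subsets of $[0,T)$. The gains and instants may depend on $N$, $D$, $A$, $B$ and $T$, but not otherwise on the graph. The algorithms of [7,8] have this form.

Exponentially slow averaging on directed graphs is a known phenomenon [17]. What is needed here is a family of graphs with the same in-degrees and an eigenvalue at every dyadic scale.

**Lemma 4.** *For $1\le q\le N-2$, there is a graph $\mathcal S_q$ on nodes $0,\dots,N-1$ with a directed spanning tree, in which node $0$ has no neighbors and every other node has two. Its Laplacian has an eigenpair $(\lambda_q,w)$ with*
$$2^{-q}\le\lambda_q\le2^{1-q},\qquad 0=w_0\le w_i\le w_q=1\quad\text{for all }i.$$

**Proof.** Take
$$\mathcal N_i=\{i-1,q\}\ \ (1\le i<q),\qquad \mathcal N_q=\{q-1,q+1\},\qquad \mathcal N_i=\{q-1,q\}\ \ (i>q).$$
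Node $0$ is a root. Let $\mu\in[1,2)$ solve $\sum_{a=1}^q\mu^{-a}=1$, and put $w_i=\sum_{a=1}^{\min\{i,q\}}\mu^{-a}$. For $1\le i\le q$ one has $\mu w_i=1+w_{i-1}$, so
$$(\mathcal Lw)_i=2w_i-w_{i-1}-1=(2-\mu)w_i .$$
The equations for $i>q$ coincide with the one for $q$. Thus $\lambda_q=2-\mu$ is an eigenvalue. Multiplying the equation defining $\mu$ by $\mu-1$ gives $\lambda_q=\mu^{-q}\ge2^{-q}$.

For the upper bound, note that $\lambda_1=1$. For $q\ge2$, put $\nu=2-2^{1-q}$. Bernoulli's inequality gives $(1-2^{-q})^q\ge1/2$, hence $\nu^{-q}\le2-\nu$. Consequently $\sum_{a=1}^q\nu^{-a}=(1-\nu^{-q})/(\nu-1)\ge1$, and so $\mu\ge\nu$. ∎

**Theorem 2.** *Let $N\ge3$. Suppose that, on every $N$-node graph satisfying Assumption 1 and from every initial state with $\Delta_0\le D$, algorithm (13) gives $x_i(t)-x_j(t)\to0$ as $t\to T$ and $\|u\|_\infty\le CD$. Then*
$$C\ge\frac{N-2}{24\,\beta(T)} .$$

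**Proof.** Put $F(t)=K_2(t)e^{A\hat t}$ and $\Gamma(t)=\int_0^t\|b(s)\|\,\|F(s)\|\,ds$. These functions do not depend on the graph.

On $\mathcal S_q$, take $x_i(0)=w_ia$ with $\|a\|\le D$, so that $\Delta_0\le D$. Then $z_i(t)=w_i\Phi(t)a$, where
$$\dot\Phi(t)=-\lambda_qb(t)F(t)\Phi(\hat t),\qquad\Phi(0)=I .$$
Agent $q$ applies the input $-\lambda_qF(t)\Phi(\hat t)a$. The hypotheses thus imply
$$\lambda_q\|F(t)\Phi(\hat t)\|\le C\ \text{ a.e.},\qquad \Phi(t)\to0\ \text{ as }t\to T .$$
Gronwall's inequality gives
$$\sup_{s\le t}\|\Phi(s)-I\|\le e^{\lambda_q\Gamma(t)}-1 .$$
As long as $\Gamma(t)\le2^{q-1}/3$, the right side is at most $e^{1/3}-1<1/2$. Then $\|\Phi(\hat t)^{-1}\|\le2$, and therefore, almost everywhere,
$$\|F(t)\|\le2C/\lambda_q\le2^{q+1}C .\tag{14}$$

Because $\Phi(t)\to0$, the function $\Gamma$ must reach $2^{q-1}/3$ at some first time $\tau_q<T$. Put $\tau_0=0$. By (14),
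$$\frac{2^{q-2}}3\le\Gamma(\tau_q)-\Gamma(\tau_{q-1})\le2^{q+1}C\big(\beta(\tau_q)-\beta(\tau_{q-1})\big).$$
Divide by $2^{q+1}$ and sum over $q=1,\dots,N-2$. ∎

**Remark 4.** Tuning the gains of (13) to a known graph does not give a uniform bound either. Join the graphs $\mathcal S_q$ with $q+2$ nodes, $q=1,\dots,L$, at their node $0$. The resulting graph has $N=1+L(L+3)/2$ nodes, and each eigenvector above extends to it by zeros. The same proof gives $C\ge L/(24\beta(T))$ on this single graph, which is of order $\sqrt N$.

The last result of this section identifies the best constant when samples may be stored. Define the norm
$$\rho(a)=\min\Big\{\operatorname*{ess\,sup}_{t\in[0,T]}\|v(t)\|:\ \int_0^Tb(t)v(t)\,dt=a\Big\},$$
where the minimum exists by weak-* compactness. Put $\rho_0=\max_{i,j}\rho(x_i(0)-x_j(0))$. This is the least input bound with which any one agent could catch any other freely moving agent at time $T$. Note that $\Delta_0\le\beta(T)\rho_0$.

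**Lemma 5** ([1]). *Let $W_0,\dots,W_{m-1}$, $m\ge1$, be the stochastic matrices of graphs whose union has a directed spanning tree. Then $(W_{m-1}\cdots W_0)^k\to\mathbf 1\xi^{\top}$ as $k\to\infty$, where $\xi\ge0$ and $\mathbf 1^{\top}\xi=1$.*

**Theorem 3.** *For every $\theta>1$ and $M\ge2$, there is a sampled algorithm with storage, using $2M-1$ samples, with the following property. On every graph satisfying Assumption 1 with $N\le M$, and from every initial state,*
$$x_i(t)=e^{At}\sum_j\xi_jx_j(0)\quad(t\ge T),\qquad \|u\|_\infty\le\theta\rho_0,$$
*where $W^k\to\mathbf 1\xi^{\top}$. No sampled algorithm achieves consensus at time $T$, on all these graphs and from all initial states, under this input bound with $\theta<1$.*

**Proof.** Firstly, the agents run a scaled copy of the averaging iteration. Fix $0<\tau\le T/2$ and $0<\alpha<1$, and let $t_k=k\tau/(2M-1)$. For $k=0,\dots,2M-2$, apply (2) with
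$$d_i=f_i(k)-(1-\alpha)f_i(0),\qquad f_i(k)=\frac1{|\mathcal N_i|+1}\sum_{j\in\mathcal N_i}\big(z_j(t_k)-z_i(t_k)\big).\tag{15}$$
Let $y_i(k)=\sum_j(W^k)_{ij}x_j(0)$. Induction gives
$$z_i(t_k)=(1-\alpha)y_i(0)+\alpha y_i(k),\qquad d_i=\alpha\big(y_i(k+1)-y_i(k)\big).$$
All $y_i(k)$ lie in the convex hull of the initial states. The inputs on $[0,\tau]$ are therefore at most
$$\alpha\,\gamma\big(\tau/(2M-1)\big)\beta(T)\rho_0 .\tag{16}$$

Secondly, each agent determines its destination. By summing its own displacements, agent $i$ knows $a_i(k)=y_i(k)-y_i(0)$ for $k=0,\dots,2M-1$. The characteristic polynomial of $W$ vanishes at $W$ and at $1$. Hence each coordinate of $a_i(k)$ obeys a monic linear recurrence with constant coefficients, of order at most $M$.

Two such sequences with the same first $2M$ terms are identical, because their difference obeys the product recurrence, of order at most $2M$. Agent $i$ can thus fit a recurrence of order $M$ to its data by solving a linear system, and obtain
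$$a_i^*=\lim_{k\to\infty}a_i(k)=\sum_j\xi_j\big(x_j(0)-x_i(0)\big),\qquad\rho(a_i^*)\le\rho_0 .$$

Finally, let $v_i$ attain $\rho(a_i^*)$, and put
$$c_i=\int_0^\tau bv_i\,dt-\alpha a_i(2M-1).$$
Apply $v_i$ on $[\tau,T]$, add $g_{[T/2,T]}(t)c_i$ on $[T/2,T]$, and apply zero after $T$. The total change of $z_i$ over $[0,T]$ is $a_i^*$, which gives the stated trajectory. The inputs on $[\tau,T]$ are at most
$$\Big(1+\gamma(T/2)\big(\beta(\tau)+\alpha\beta(T)\big)\Big)\rho_0 .\tag{17}$$
Choosing first $\tau$ and then $\alpha$ small makes (16) and (17) at most $\theta\rho_0$. These choices depend only on $A,B,T,M$ and $\theta$.

For the converse, take two agents and the single edge $(1,2)$. The input of agent $1$ does not depend on the initial states. It vanishes when $\rho_0=0$, so it always vanishes. Consensus then forces $\int_0^Tbu_2\,dt=x_1(0)-x_2(0)$, and hence $\|u\|_\infty\ge\rho_0$. ∎

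**Remark 5.** Recovering the limit of a linear iteration from finitely many of its terms is due to [11,12]; see [13] for higher-order agents. Conveying information through motion is also an established idea [18]. The point of (15) is that it runs the iteration at an arbitrarily small physical scale using only relative measurements. This leaves almost the whole horizon for the optimal maneuver.

## 4. Fixed-time consensus with bounded inputs under directed periodically switching topologies

As in [7], the topology may now change from one sample to the next. Let $\mathcal G_k$ be the graph of the measurements taken at $t_k$.

**Assumption 2.** For a known integer $m\ge1$, one has $\mathcal G_{k+m}=\mathcal G_k$ for all $k$, and the union of $\mathcal G_0,\dots,\mathcal G_{m-1}$ contains a directed spanning tree.

Modify Algorithm 1 by dividing each step into a *group* of $m$ steps. Each step of a group uses a fresh sample, the current neighbors, and the rule of the original step. In particular, the index $k$ in (5) and (6) is constant within a group. In Stage 1, divide so that $\int\|b_1\|$ is the same on all steps, and replace the factor $4M/\beta_1$ in (4) by $4mM/\beta_1$. In Stages 2 and 3, divide into equal durations. In (3), replace $\gamma(H)$ and $\gamma(h)$ by $\gamma(H/m)$ and $\gamma(h/m)$.

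Define a fixed graph $\mathcal G^\circ$ as follows. For $j\ne i$, it contains the edge $(j,i)$ if there are nodes $j=j_0,\dots,j_m=i$ such that, for each $a<m$, either $j_a=j_{a+1}$ or $(j_a,j_{a+1})$ is an edge of $\mathcal G_a$. Let $P^a$ and $P^\circ$ be the maps $P$ of $\mathcal G_a$ and $\mathcal G^\circ$.

**Lemma 6.** *The graph $\mathcal G^\circ$ and the union graph have the same sets $\mathcal A_i$. Applying $y\mapsto y+P^a(y)$ successively for $a=0,\dots,m-1$ gives $y+P^\circ(y)$.*

**Proof.** Every edge of the union belongs to $\mathcal G^\circ$, since one may wait at the other $m-1$ instants. Conversely, every edge of $\mathcal G^\circ$ comes from a walk in the union. The second assertion follows by expanding the $m$ nested maxima. ∎

**Theorem 4.** *Let Assumption 2 hold. The modified Algorithm 1 satisfies Theorem 1(i) and (ii), with the step counts multiplied by $m$ and with $\kappa$ replaced by*
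$$\kappa_m=\max\Big\{\frac{4m}{\beta_1},\;2\gamma(H/m)\Big(1+\frac{8m\beta(T/4)}{\beta_1}\Big)\Big\}.$$
*If samples may be stored and $N\le M$, the trajectory and input bound of Theorem 3 are attained with $2mM$ samples, where $\xi$ is given by Lemma 5.*

**Proof.** Every group sees the graphs $\mathcal G_0,\dots,\mathcal G_{m-1}$ in this order.

In a group of Stage 1, the entries of $y=\sigma z^1$ are nondecreasing. They never exceed $Q$ of the initial vector of the group, with $Q$ taken on the union graph. Each edge $(j,i)$ of the union occurs in some step of the group. That step raises entry $i$ to at least $\min\{y_i+D/M,y_j\}$, evaluated at the start of the group. Hence (7) holds from group to group on the union graph. The inputs are at most $4mD/\beta_1$, so Lemma 2 gives (11) with
$$\Omega=\big(1+8m\beta(T/4)/\beta_1\big)D .$$

In a group using (5) and (6), the step with graph $\mathcal G_a$ changes $s$ to $s+P^a(s)$. By Lemma 6, the $m$ nonnegative readings $r_i$ add up to $P_i^\circ(s)$, evaluated at the start of the group. The total displacement of the group is therefore the displacement prescribed by Algorithm 1 on $\mathcal G^\circ$. The same argument applies, coordinate by coordinate, to the other groups of Stages 2 and 3.

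Within a group, each coordinate of an agent's displacements keeps one sign. No single displacement therefore exceeds the total in norm. Since $\mathcal G^\circ$ satisfies Assumption 1, the proof of Theorem 1(i) and (ii) applies, with durations $H/m$ and $h/m$ in the input estimates.

For the algorithm with storage, divide $[0,\tau]$ into $2mM$ equal steps. The agents apply zero input in the first $m$ steps and record the value of $f_i$ for each graph. In the remaining steps they use (15), with $f_i(0)$ replaced by the recorded value for the current graph. The same induction gives a scaled copy of the periodic averaging iteration. Observed once per period, this iteration has the constant matrix $W_{m-1}\cdots W_0$. The rest of the proof of Theorem 3 applies, with $\gamma(\tau/(2mM))$ in (16). ∎

**Remark 6.** For the memoryless algorithm, knowledge of the period serves only the quantitative bounds. If the true period is $m'$, any $m'(N-1)$ consecutive maximum steps produce $Q$ of the union graph, and likewise for minimum steps and $Q^-$. The rounds of Stage 3 eventually become this long. Consensus is thus reached before $T$, after finitely many steps, whatever the period.

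## 5. An example: double integrators

This section compares the algorithms analytically for the agents $\dot p_i=v_i$, $\dot v_i=u_i$ of [7]. Each spatial axis can be treated separately, so let $p_i\in\mathbb R$. Taking $x_i=(Tv_i,p_i)^{\top}$ gives
$$z_i=(Tv_i,\;p_i-tv_i)^{\top},\qquad b(t)=(T,-t)^{\top},\qquad\Delta_0=\max\{T\operatorname{osc}v(0),\operatorname{osc}p(0)\}.$$
On an interval of length $\ell$ with midpoint $c$, the input (2) for the displacement $(d^1,d^2)^{\top}$ is
$$u(t)=\frac{d^1}{T\ell}+\frac{12(c-t)}{\ell^3}\Big(d^2+\frac cT\,d^1\Big).\tag{18}$$
Hence $6/\ell^2\le\gamma(\ell)\le13/\ell^2$. Here $H=T/4$ and $h=T/(48M)$, and the choice $\eta=(h/T)^2\le1/2304$ satisfies (3).

Let $N\le M$ and $\Delta_0\le D$. Since $\beta_1=T^2/4$, the inputs in Stage 1 are at most $16D/T^2$. Each velocity increases monotonically by at most $D/T$ on $[0,T/8]$, and then decreases monotonically by at most $D/T$ on $[T/8,T/4]$. The net change of $p_i-tv_i$ thus lies in $[-D/8,D/4]$, so (11) holds with $\Omega=11D/8$.

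The inputs in steps of duration $h$ are at most $65\eta\Omega/h^2<90D/T^2$. In steps of duration $H$, one has $|d^2|=r_i$ and $|d^1|\le\eta r_i/3$. By (12) and (18), the inputs there are at most
$$96(1+\eta)^2(1+2\eta)\Omega/T^2<133D/T^2 .$$
Consequently, on every fixed graph with a directed spanning tree and at most $M$ nodes, Algorithm 1 reaches consensus within $12M$ steps, with
$$\|u\|_\infty\le133\,D/T^2 .\tag{19}$$

Equivalently, suppose that the accelerations are limited by $\bar u$, and that the initial position and velocity spreads are at most $D_p$ and $D_v$. Then every settling time
$$T\ge\max\Big\{\sqrt{133D_p/\bar u},\;133D_v/\bar u\Big\}$$
is attainable, however large $M$ is. Since relative accelerations are at most $2\bar u$, even a centralized controller needs $T\ge\max\{\sqrt{2D_p/\bar u},\,D_v/(2\bar u)\}$ in the worst case.

For comparison, run the algorithm of [7] on $\mathcal S_{N-2}$ with $p(0)=Dw$ and $v(0)=0$, and write $\lambda=\lambda_{N-2}\le2^{3-N}$. Its $k$th step, $k\ge0$, has length $\ell_k=6T/(\pi^2(k+1)^2)$. From these initial states, each step is a minimum-energy rest-to-rest motion from $p(t_k)$ to $Wp(t_k)$. Thus $p(t_k)=(1-\lambda/3)^kDw$, and by (18) the input of agent $N-2$ at the start of step $k$ has magnitude
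$$2\lambda(1-\lambda/3)^kD/\ell_k^2 .$$
For $k=\lfloor1/\lambda\rfloor$, one has $(1-\lambda/3)^k\ge2/3$ and $k+1\ge1/\lambda$. Therefore
$$\|u\|_\infty\ge\frac{\pi^4D}{27\lambda^3T^2}>3\cdot8^{N-3}\,\frac D{T^2}.$$
This exceeds the bound (19) already for five agents, and it is above $6\times10^6\,D/T^2$ for ten.

## 6. Conclusion

Given bounds on the network size and the initial disagreement, identical controllable linear agents can reach consensus by a pre-assigned time with inputs that do not grow with the network. Exact samples of relative states suffice, on any fixed directed graph with a spanning tree, and the number of samples is of optimal order. Linear memoryless algorithms of the form (13) cannot provide such a bound. With storage, the optimal constant can be approached arbitrarily closely. Both constructions extend to periodic switching with a known period. The best constant for memoryless algorithms, and uniform input bounds under measurement noise or aperiodic switching, are not settled here.
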